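# On the price of discarding signs in adaptive estimation of large bandable covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth criteria of Xiao and Bunea [18], like other criteria based on Stein's unbiased risk estimate (Sure), use only the absolute values of the sample covariances. We study all estimators that multiply the sample covariances by weights computed from these absolute values, read up to lag $L$. For Gaussian data, $\log p=n^{o(1)}$, decay indices above $1/4$, and $L$ between the optimal bandwidth and $n^{2/3}/\log^2 n$, we determine which operator-norm rate exponents can be attained simultaneously. Adaptation costs a power of $n$, and every attainable profile of exponents is attained by banding. We also show that a bandwidth computed from the absolute values cannot be minimax adaptive if $L=o(n)$, but can be if $p\ge n$ and $L\ge n-1$.

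## 1. Introduction

When the variables have a natural order, a large covariance matrix can be estimated by banding [3], tapering [10], block thresholding [9] or convex banding [4]. The usual benchmark is the class
$$
\mathcal C_\alpha=\Big\{\Sigma:\ \max_j\sum_{i:|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}\ \text{ for all }k\ge1,\quad M_0^{-1}\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le M_0\Big\},
$$
with fixed $M_0>1$ and $M_1>0$. Let $\hat\Sigma=(\hat\sigma_{ij})$ be the unbiased sample covariance matrix of $n$ i.i.d. normal vectors in $\mathbb R^p$ with covariance $\Sigma$. The banding estimator is $\hat\Sigma_K=(\hat\sigma_{ij}1_{|i-j|<K})$, and $\Sigma_K$ is defined likewise. Put
$$
R_\alpha(\tilde\Sigma)=\sup_{\Sigma\in\mathcal C_\alpha}\mathbb E\|\tilde\Sigma-\Sigma\|_{op}^2,\qquad k_\alpha=n^{1/(2\alpha+1)},\qquad \rho^*(\alpha)=\frac{2\alpha}{2\alpha+1}.
$$
Throughout, $n\to\infty$ and $\log p=n^{o(1)}$. For $p\ge k_\alpha$, the minimax risk is of order $n^{-\rho^*(\alpha)}$ [10]. Xiao and Bunea [18, Proposition 1] proved that
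$$
\mathbb E\|\hat\Sigma_K-\Sigma_K\|_{op}^2\lesssim (K+\log p)/n, \tag{1.1}
$$
which we use only for $K=o(n)$. Hence banding with $K\asymp k_\alpha$ is rate optimal.

Since $\alpha$ is unknown, the regularization has to be chosen from the data. Block thresholding [9] and the recent bandwidth selector of Huang, Ing and Tsay [12] do so by computing operator norms of parts of $\hat\Sigma$, and both are minimax adaptive. A cheaper approach works entry by entry, through unbiased estimates of $\sigma_{ij}^2$ [16, 19]. Xiao and Bunea reweight these estimates to aim at the operator norm and support their choice heuristically. As noted in [12], adaptivity has not been established for that proposal. We ask whether any modification of it can be adaptive, and consider the following class.

**Definition.** Let $\mathcal O_L=(|\hat\sigma_{ij}|:|i-j|\le L)$. An estimator is *sign-blind with reach $L$* if $\tilde\sigma_{ij}=W_{ij}\hat\sigma_{ij}$, where the weights $W_{ij}$ are arbitrary real measurable functions of $\mathcal O_L$.

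With $L\ge p-1$ the class contains Sure-tuned banding and tapering under any reweighting. It also contains entrywise thresholding and unconstrained convex banding [4, Theorem 2] with nonrandom tuning parameters. For larger $p$ it contains the versions of these methods that stop at lag $L$.

The decay condition in $\mathcal C_\alpha$ involves only the $|\sigma_{ij}|$, so one might expect signs to be irrelevant to tuning. We show that they are needed. For $\alpha>1/4$ and $k_\alpha\le L\le n^{2/3}/\log^2n$ we find exactly which exponents sign-blind estimators can attain. For example, one that attains the optimal rate $n^{-3/5}$ on $\mathcal C_{3/4}$ can attain only $n^{-2/5}$ on $\mathcal C_{1/2}$, where the minimax rate is $n^{-1/2}$. We then show that the obstruction to adaptive bandwidth selection persists for all $L=o(n)$, and vanishes when $p\ge n$ and $L\ge n-1$.

Our priors use the moment-matching method of [8, 15]. The square-root relation between them is the one known from tolerant testing [11, 14]. The main technical step is to compare the absolute values of a Wishart matrix with independent folded normal variables. We need this in dimension up to nearly $n^{2/3}$, whereas the Wishart matrix itself is approximately Gaussian only in dimension $o(n^{1/3})$ [6, 13].

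Section 2 states the results and reduces the lower bound to this comparison. Section 3 treats Sure-type rules and proves the matching upper bound. Sections 4 and 5 contain the remaining proofs, and the lemmas are in the appendices.

## 2. Sign-blind estimators of limited reach are not adaptive

We write $a\lesssim b$ if $a\le Cb$ for large $n$, with $C$ independent of $n$ and $p$. For a vector $z$, $\|z\|$ is the Euclidean norm and $|z|$ is the vector of absolute values. Let $\nu=n-1$. We may write $\nu\hat\sigma_{ij}=\langle x_i,x_j\rangle$, where $x_1,\dots,x_p$ are the columns of a $\nu\times p$ matrix with independent $N(0,\Sigma)$ rows. An estimator *attains the exponent $\rho$ on $\mathcal C_\alpha$* if $R_\alpha\le n^{-\rho+o(1)}$.

**Theorem 1.** *Let $\mathcal A\subset(1/4,\infty)$ and $\rho:\mathcal A\to\mathbb R$. Assume that $L\le n^{2/3}/\log^2n$ and that, for each $\alpha\in\mathcal A$, $\min(L,p)\ge k_\alpha$ for large $n$. The following are equivalent.*

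*(a) A single sign-blind estimator with reach $L$ attains $\rho(\alpha)$ on $\mathcal C_\alpha$ for every $\alpha\in\mathcal A$.*

*(b) A banding estimator whose bandwidth is a function of $\mathcal O_L$ does so.*

*(c) $\rho\le\rho^*$ on $\mathcal A$, and*
$$
\rho(\alpha)\le\max\Big\{2\alpha\kappa,\ \tfrac12+(\beta-1)\kappa\Big\}\quad\text{for all }\alpha,\beta\in\mathcal A\text{ and all }\kappa\ge1-\rho(\beta). \tag{2.1}
$$

Without the restriction to sign-blind estimators, the only condition is $\rho\le\rho^*$. Thus (2.1) is the price of discarding signs.

**Remark 1 (two classes).** If $\rho\le\rho^*$, then (2.1) holds automatically for $\beta\le\alpha$. Take $\mathcal A=\{\alpha,\beta\}$ with $\alpha<\beta$, and require $\rho(\beta)=\rho^*(\beta)$. Minimizing over $\kappa\ge1/(2\beta+1)$ shows that the best exponent on $\mathcal C_\alpha$ is the smaller of $\rho^*(\alpha)$ and
$$
\begin{cases}
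2\alpha/(2\beta+1), & \beta\le\alpha+1/4,\\
\alpha/(1+2\alpha-\beta), & \alpha+1/4<\beta<1,\\
(4\beta-1)/(4\beta+2), & \alpha+1/4<\beta,\ \beta\ge1.
\end{cases}
$$
The first value is the exponent of the nonrandom bandwidth $k_\beta$, so in that range the absolute values do not improve the exponent at all. Both minimax exponents are attainable together if and only if
$$
\beta\ge\max\{\alpha+1/2,\ 3\alpha/2+1/4\}.
$$

**Remark 2 (the whole scale).** Take $\mathcal A=(1/4,\infty)$ and $p\ge L=\lfloor n^{2/3}/\log^2n\rfloor$. The smallest $c$ for which $\rho^*-c$ is attainable is
$$
c^*=\sup_{0<y<x<2/3}\min\Big\{(1-x)(x-y),\ \frac{y(3y-2x)}{1-y}\Big\}.
$$
To see this, put $x=1/(2\alpha+1)$ and $y=1/(2\beta+1)$. A violation of (2.1) has $y+c\le\kappa<x$, and it remains a violation when $y$ is raised to $\kappa-c$. For $\kappa=y+c$, the two strict inequalities say that $c$ is below the two terms displayed. The choice $x=0.6$, $y=0.43$ gives $c^*>1/15$. Numerically, $c^*\approx0.068$.

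The next theorem shows that some bound on the reach is necessary.

**Theorem 2.** *(a) Let $1<\alpha<\beta<\alpha+1/2$, $p\ge k_\alpha$ and $L=o(n)$. No bandwidth $\hat K$ that is a function of $\mathcal O_L$ satisfies both $R_\alpha(\hat\Sigma_{\hat K})\lesssim n^{-\rho^*(\alpha)}$ and $R_\beta(\hat\Sigma_{\hat K})\lesssim n^{-\rho^*(\beta)}$.*

*(b) If $p\ge n$ and $L\ge n-1$, some function $\hat K$ of $\mathcal O_L$ satisfies $R_\alpha(\hat\Sigma_{\hat K})\lesssim n^{-\rho^*(\alpha)}$ for every $\alpha>0$.*

Before the proofs, we explain where (2.1) comes from. Consider a $k\times k$ block at lag about $k$, and measure its entries in units of $n^{-1/2}$. A constant block with entries $\delta\ll1$ has operator norm $\theta=k\delta/\sqrt n$. When $\theta^2\gg k/n$, it is visible in the singular values of the sample block.

In the absolute values, however, this block only inflates the noise variance by $\delta^2$. A sparse block, with a fraction of about $\delta^2$ of its entries near the noise level, has almost the same effect. Its row sums are only about $k\delta^2/\sqrt n$, so it is allowed in $\mathcal C_\beta$ as long as $\theta^2\lesssim k^{1-\beta}/\sqrt n$. An adaptive estimator must discard the sparse block and keep the constant one.

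We now make this precise. Let $\mathcal I=\{1,\dots,k\}$ and $\mathcal J=\{2k+1,\dots,3k\}$. For $\mu\in\mathbb R^{\mathcal I\times\mathcal J}$ put $A=\mu/\sqrt\nu$. Let $\Sigma(\mu)$ be the covariance matrix of the model
$$
x_j=\sum_{i\in\mathcal I}A_{ij}x_i+x_j',\qquad j\in\mathcal J,
$$
in which the $x_i$, $i\notin\mathcal J$, and the $x'_j$ are independent $N(0,I_\nu)$ vectors. Its $\mathcal I\times\mathcal J$ block is $A$ and its $\mathcal J\times\mathcal J$ block is $I+A^TA$.

If the absolute row and column sums of $A$ are at most $r<1$, the eigenvalues of $\Sigma(\mu)$ lie in $[(1-r)^2,(1+r)^2]$. Its off-diagonal absolute row sums are at most $r+r^2$. Hence, for large $k$,
$$
2r\le M_1(3k)^{-\alpha}\quad\Longrightarrow\quad\Sigma(\mu)\in\mathcal C_\alpha. \tag{2.2}
$$

**Proposition 1.** *Let $\alpha,\beta>0$, $1/(2\beta+1)<\kappa<2/3$ and*
$$
\max\Big\{2\alpha\kappa,\ \tfrac12+(\beta-1)\kappa,\ \tfrac{1-\kappa}2\Big\}<\tau<1-\kappa .
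$$
*Let $k=\lceil n^\kappa\rceil$, $3k\le\min(L,p)$ and $L\le n^{2/3}/\log^2n$. No sign-blind estimator with reach $L$ satisfies both $R_\beta=o(k/n)$ and $R_\alpha=o(n^{-\tau})$.*

The proof rests on the following result, which is proved in Section 4. Part (a) describes the information in the absolute values. Part (b) says that weights computed from them cannot line up with the unseen signs.

**Proposition 2.** *Fix $c>0$. Let $k\le n^{2/3-c}$, $1\le h\le n^{1/4}$, $kh^2\le n^{1-c}$, $3k\le\min(L,p)$ and $L\le n^{2/3}/\log^2n$. The following hold under $\Sigma(\mu)$, uniformly over all $\mu$ with $\max|\mu_{ij}|\le1$ and $\max_j\sum_i\mu_{ij}^2\le h$.*

*(a) Up to $o(1)$ in total variation, $\mathcal O_L$ can be generated, by a randomization not depending on $\mu$, from*
$$
(x_i)_{i\notin\mathcal J}\quad\text{and}\quad\Big(\big|\mu_{ij}\|x_i\|/\sqrt\nu+\xi_{ij}\big|\Big)_{i\in\mathcal I,\,j\in\mathcal J},
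$$
*where the $\xi_{ij}$ are i.i.d. $N(0,1)$ and independent of the $x_i$.*

*(b) For every sign-blind estimator with reach $L$, every $j\in\mathcal J$ and every $t>0$,*
$$
\mathbb P\Big\{\Big(\sum_{i\in\mathcal I}\tilde\sigma_{ij}\Big)^2>t\,h\sum_{i\in\mathcal I}\tilde\sigma_{ij}^2\Big\}\le \frac Ct+o(1),
$$
*where $C$ is absolute and the $o(1)$ term does not depend on $j$.*

*Proof of Proposition 1.* Put $\theta=n^{-\tau/2}$, $\delta=\theta\sqrt\nu/k$ and $h_0=k\delta^2\asymp n^{1-\kappa-\tau}$. The exponent $1-\kappa-\tau$ is positive. It is smaller than $(1-\kappa)/2$, and also smaller than $1/2-\beta\kappa<\kappa/2$. In particular it is below $1/4$, and Proposition 2 applies with $h$ any constant multiple of $h_0$.

Let $b=n^{-\varepsilon}$, where $0<\varepsilon<\min\{\kappa/4,\ \tau-\tfrac12-(\beta-1)\kappa\}$. Then $\delta=o(b)$. Draw the entries of $\mu$ independently from the law $\pi_0$ or the law $\pi_1$ of Lemma 1. By Lemma 1(a) and (2.2), the following hold with probability tending to one.

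- Under $\pi_0$, the row and column sums of $A$ are $O\{h_0/(b\sqrt n)\}=o(k^{-\beta})$, so $\Sigma(\mu)\in\mathcal C_\beta$.
- Under $\pi_1$, they lie in $[\theta/2,2\theta]$ and $\theta=o(k^{-\alpha})$, so $\Sigma(\mu)\in\mathcal C_\alpha$.
- Under both, $\mu$ satisfies the conditions of Proposition 2 with $h\asymp h_0$.

Also $\max_{i\in\mathcal I}\|x_i\|\le2\sqrt\nu$ with probability tending to one. By Proposition 2(a) and Lemma 1(b), the two marginal laws of $\mathcal O_L$ are therefore at total variation distance $o(1)+O(k^2/n^2)=o(1)$.

Suppose both risk bounds hold, and let $\tilde A$ be the $\mathcal I\times\mathcal J$ block of the estimator. Under $\pi_0$, since $k^{-2\beta}=o(k/n)$,
$$
\|\tilde A\|_F^2\le2k\big(\|\tilde A-A\|_{op}^2+\|A\|_{op}^2\big)=o_P(k^2/n).
$$
The left side is a function of $\mathcal O_L$, so it is $o_P(k^2/n)$ under $\pi_1$ as well.

Now work under $\pi_1$ and choose $j$ uniformly from $\mathcal J$. Then $\sum_i\tilde A_{ij}^2=o_P(k/n)$, and Proposition 2(b) gives
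$$
\sum_i\tilde A_{ij}=o_P\big(\sqrt{hk/n}\big)=o_P(\theta).
$$
On the other hand,
$$
\frac1k\sum_{j\in\mathcal J}\Big\{\sum_i(\tilde A_{ij}-A_{ij})\Big\}^2\le\|\tilde A-A\|_{op}^2=o_P(\theta^2).
$$
Together these give $\sum_iA_{ij}=o_P(\theta)$, which contradicts $\sum_iA_{ij}\ge\theta/2$. ∎

*Proof that (a) implies (c) in Theorem 1.* The minimax lower bound gives $\rho\le\rho^*$. Suppose (2.1) fails. By continuity it fails at some $\kappa>1-\rho(\beta)\ge1/(2\beta+1)$. Choose $\tau$ strictly between the right side of (2.1) and $\rho(\alpha)$.

From $2\alpha\kappa<\rho^*(\alpha)$ we get $\kappa<1/(2\alpha+1)<2/3$. Hence $\tau<1-\kappa$ and $n^\kappa=o\{\min(L,p)\}$. It remains to check that $\tau>(1-\kappa)/2$. If $\beta\ge1/2$, then $\frac12+(\beta-1)\kappa\ge(1-\kappa)/2$. If $\beta<1/2$, then $\kappa>1/2$ and $2\alpha\kappa>\kappa/2>(1-\kappa)/2$. Proposition 1 now contradicts (a). ∎

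That (b) implies (a) is immediate. The next section proves that (c) implies (b).

## 3. Sure-type bandwidth selection

The criteria of [18] are built from
$$
q_{ij}=\frac{\nu\,(\nu\hat\sigma_{ij}^2-\hat\sigma_{ii}\hat\sigma_{jj})}{(\nu+2)(\nu-1)},
$$
which is unbiased for $\sigma_{ij}^2$ [18, Proposition 3]. Their Frobenius bandwidth $\hat K_F$ minimizes
$$
\mathrm{Sure}_F(K)=\sum_{|i-j|<K}(\hat\sigma_{ij}^2-q_{ij})+\sum_{|i-j|\ge K}q_{ij},\qquad 1\le K\le p.
$$
Their operator-norm bandwidth, as implemented in [18, Section 4], minimizes a reweighted criterion over $[\hat K_F,\hat K_F^2]$. These two rules have a simpler defect than sign-blindness: they sum over all rows, and so can miss a single entry.

**Proposition 3.** *Let $p\to\infty$. If $\hat K_F\le\hat K\le\hat K_F^2$, then $R_\alpha(\hat\Sigma_{\hat K})\gtrsim\min(1,p/n)$ for every $\alpha>0$.*

*Proof.* Let $\Sigma$ equal the identity except that $\sigma_{12}=\sigma_{21}=\theta$, where $\theta^2=c\min(1,p/n)$. For a small enough $c\le1/200$, it belongs to $\mathcal C_\alpha$. For $K\ge2$, the difference $\mathrm{Sure}_F(K)-\mathrm{Sure}_F(1)$ is at least a positive multiple of
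$$
\sum_{0<j-i<K}\big(2\hat\sigma_{ii}\hat\sigma_{jj}-\nu\hat\sigma_{ij}^2\big).
$$

The number of pairs in this sum with $i\ge2$ is between $pK/8$ and $pK$. For these pairs, $\hat\sigma_{ii}\hat\sigma_{jj}-\nu\hat\sigma_{ij}^2$ has bounded variance and has conditional mean zero given either column. These variables are thus uncorrelated. By Chebyshev's inequality, their sum exceeds $-pK/200$ for all $K$, with probability $1-O(\log p/p)$. Only $o_P(p)$ diagonal entries are below $1/2$. So, with probability tending to one, the pairs with $i\ge2$ contribute at least $pK/50$ for all $K$.

The pairs with $i=1$ contribute at least $-K\sum_{j\ge2}\nu\hat\sigma_{1j}^2/j$, and the last sum has mean at most $n\theta^2+\log p$. By Markov's inequality, $\hat K_F=1$ with probability at least $3/4-o(1)$. On that event $\hat K=1$ and the error is at least $\theta$. ∎

To reach the boundary in Theorem 1, we sum the $q_{ij}$ locally and treat large entries separately. Let $\omega=\log(np)$, $t=\omega/\sqrt n$ and $g_{ij}=(|\hat\sigma_{ij}|-t)_+$. For $k\in\{1,2,4,\dots\}$ with $2k\le L$, consider the strips
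$$
B=\{(i,j):(a-1)k<i\le ak,\ \ k\le j-i<2k\},\qquad a=1,\dots,\lceil p/k\rceil,
$$
and define
$$
\hat r_k=\max_i\sum_{j:\,k\le|i-j|<2k}g_{ij},\qquad \hat U_k=\hat r_k^2+\max_B\sum_{(i,j)\in B}(q_{ij}-g_{ij}^2).
$$
Let $\mathcal A_k=\{\beta\in\mathcal A:k\ge n^{1-\rho(\beta)}\}$. Call $k$ *active* if $\mathcal A_k$ is empty, or if
$$
\hat U_k>\omega^7\Big(\frac kn+\sup_{\beta\in\mathcal A_k}\frac{k^{1-\beta}}{\sqrt n}\Big).
$$
In the manner of Lepski's method, let $\hat K$ be twice the largest active $k$, and let $\hat K=1$ if none is active. This is a function of $\mathcal O_L$.

*Proof that (c) implies (b) in Theorem 1.* Fix $\alpha\in\mathcal A$ and $\Sigma\in\mathcal C_\alpha$, and put $F_B=\sum_B\sigma_{ij}^2$. A polynomial $Z$ of degree four in Gaussian variables satisfies $\|Z\|_s\le(s-1)^2\|Z\|_2$ for $s\ge2$, by hypercontractivity. We apply this with $s$ a small multiple of $\omega^{3/2}$, together with Lemma 2 and Bernstein's inequality. With probability at least $1-(np)^{-10}$,
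$$
\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le t,\qquad \Big|\sum_Bq_{ij}-F_B\Big|\le\omega^3\Big(\sqrt{F_B/n}+k/n\Big)\ \text{ for all }k,B. \tag{3.1}
$$
The error is always at most $\operatorname{tr}\hat\Sigma+M_0$, whose fourth moment is $O(p^4)$. The complement of (3.1) therefore contributes $O(1/n)$ to the risk.

Assume (3.1). Let $\Delta_k=\Sigma_{2k}-\Sigma_k$, $r_k=M_1k^{-\alpha}$, $e_{ij}=|\sigma_{ij}|-g_{ij}\in[0,2t]$ and $V_B=\sum_B(\sigma_{ij}^2-g_{ij}^2)$. Then
$$
\hat r_k\le r_k,\qquad\sum_Be_{ij}^2\le V_B\le4tkr_k,\qquad F_B\le V_B+k\hat r_k^2.
$$
The second bound in (3.1) is thus at most $(V_B+\hat r_k^2)/2+2\omega^6k/n$.

Each row meets at most one strip and each column at most two. Splitting $|\sigma_{ij}|=g_{ij}+e_{ij}$ gives $\|\Delta_k\|_{op}\le\hat r_k+2\sqrt2\max_B\sqrt{V_B}$. Consequently
$$
\|\Delta_k\|_{op}^2\le18\hat U_k+36\omega^6k/n,\qquad \hat U_k\le\tfrac32r_k^2+6tkr_k+2\omega^6k/n. \tag{3.2}
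$$

If $k\ge n^{1-\rho(\alpha)}$, then $\alpha\in\mathcal A_k$ and $r_k^2\lesssim k/n$, so $k$ is inactive by (3.2). Thus $\hat K\le\min\{L,2n^{1-\rho(\alpha)}\}$. Summing (1.1) over the dyadic $K$ in this range bounds the contribution of $\|\hat\Sigma_{\hat K}-\Sigma_{\hat K}\|_{op}^2$ by $n^{-\rho(\alpha)+o(1)}$.

For an inactive $k$, (3.2) and $\|\Delta_k\|_{op}\le r_k$ give
$$
\|\Delta_k\|_{op}^2\lesssim\omega^7\Big[\min\{k^{-2\alpha},k/n\}+\sup_{\beta\in\mathcal A_k}\min\{k^{-2\alpha},k^{1-\beta}/\sqrt n\}\Big]\le2\omega^7n^{-\rho(\alpha)}.
$$
The last step uses $\rho\le\rho^*$ and (2.1) with $\kappa=\log k/\log n$.

The bias $\Sigma-\Sigma_{\hat K}$ is the sum of $O(\log n)$ such terms and a remainder supported on lags above $L/2$. The remainder has squared norm $O(L^{-2\alpha})=O(n^{-\rho^*(\alpha)})$. Since $\omega=n^{o(1)}$, the proof is complete. ∎

## 4. Proof of Proposition 2

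Let $\ell=\log n$, $\epsilon=\ell/\sqrt n$ and $u_n=n^{-2/3}+h^2/n$. Write $a\lessapprox b$ if $a\le\ell^Cb$ for some constant $C$ and large $n$. The hypotheses give $ku_n\le2n^{-c}$.

As in [5, 7], we expose the columns one at a time. We first reveal all $x_i$ with $i\notin\mathcal J$, and then the columns in $\mathcal J$ in any fixed order.

For $j\in\mathcal J$, let $N_j$ be the set of indices $i\le3k+L$ exposed before $j$. Its size $d$ is at most $2n^{2/3}/\ell^2$. Let $G=I+E$ be the Gram matrix of the unit vectors $x_i/\|x_i\|$, $i\in N_j$, and put
$$
z_i=\frac{\langle x_i,x_j\rangle}{\|x_i\|},\qquad\gamma_i=A_{ij}\|x_i\|\ \ (i\in\mathcal I),\qquad\gamma_i=0\ \ (i\notin\mathcal I),\qquad\zeta=E\gamma.
$$
Given the earlier columns,
$$
z\sim N(\gamma+\zeta,G),\qquad\|x_j\|^2=z^TG^{-1}z+Y, \tag{4.1}
$$
where $Y\sim\chi^2_{\nu-d}$ is independent of $z$.

*Step 1: a good event.* Let $\mathcal G_j$ be the event, determined by the earlier columns, that
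$$
\begin{gathered}
\max_{i,l}|E_{il}|\le\epsilon,\qquad\|E\|_{op}\le n^{-1/20},\qquad\|\gamma\|_\infty\le2,\qquad\|\gamma\|^2\le4h,\\
\|\zeta\|\le1,\qquad\|\zeta\|_\infty\le\epsilon h,\qquad|\zeta_i|\le\epsilon\sqrt h\ \text{ whenever }\gamma_i\ne0.
\end{gathered} \tag{4.2}
$$
We claim that all the $\mathcal G_j$ hold simultaneously with probability $1-o(1)$.

With probability $1-O(n^{-5})$, the sample covariance of two jointly normal variables deviates from its mean by at most $C\sqrt{\ell/n}$ times the product of their standard deviations. All entries of $\Sigma(\mu)-I$ are at most $\nu^{-1/2}$ in absolute value. A union bound gives $\sqrt\nu/2\le\|x_i\|\le2\sqrt\nu$ for $i\le3k+L$, and the bounds on $E_{il}$ and $\gamma$.

Next, $\|A\|_F^2\le kh/\nu\lesssim n^{-1/6}$, because $(kh)^2=k\cdot kh^2\le n^{5/3}$. With probability $1-o(1)$, the sample covariance matrix of the variables $i\le3k+L$ is within $O(n^{-1/6})$ of its mean in operator norm. Hence $\|E\|_{op}\lesssim n^{-1/12}$.

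Finally,
$$
\|x_i\|\,\zeta_i=\Big\langle x_i,\sum_{l\in\mathcal I\setminus\{i\}}A_{lj}x_l\Big\rangle .
$$
The variable underlying the second vector has variance at most $h/\nu$. Its covariance with variable $i$ is zero for $i\notin\mathcal J$, and at most $h/\nu$ in absolute value for $i\in\mathcal J$. So $|\zeta_i|\le\epsilon\sqrt h$ in the first case and $|\zeta_i|\le\epsilon h$ in the second. Then $\|\zeta\|^2\le d\epsilon^2h+k\epsilon^2h^2=o(1)$, which proves the claim.

*Step 2: one column.* Condition on earlier columns satisfying $\mathcal G_j$. Write $z=G^{1/2}y$ with $y\sim N(G^{1/2}\gamma,I)$. Then $z^TG^{-1}z-\|z\|^2=-y^TEy$. Since $\operatorname{tr}E=0$,
$$
\mathbb E(y^TEy)^2\lesssim\|E\|_F^2+h^2\le d^2\epsilon^2+h^2.
$$
The location family of $\chi^2_m$ has Fisher information $1/(2m-8)$. A shift of $Y$ by $s$ therefore changes its law by $O(s^2/n)$ in squared Hellinger distance $H^2$. By (4.1),
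$$
H^2\big\{(z,\|x_j\|^2),\ (z,\|z\|^2+Y)\big\}\lesssim u_n. \tag{4.3}
$$

Let $\mathbb Q_j$ be the law of $(|z'|,\|z'\|^2+Y)$, where $z'\sim N(\gamma,I)$ is independent of $Y$. Put $O_j=(|z|,\|x_j\|^2)$. By (4.3) and Lemma 3, the conditional law of $O_j$ is at squared Hellinger distance $\lessapprox u_n$ from $\mathbb Q_j$. The law $\mathbb Q_j$ depends on the earlier columns only through $\|x_i\|$, $i\in\mathcal I$.

*Step 3: part (a).* Let $O_j'=O_j$ on $\mathcal G_j$, and otherwise let $O_j'$ be a fresh draw from $\mathbb Q_j$. The two sequences agree with probability $1-o(1)$.

Condition on $(x_i)_{i\notin\mathcal J}$ and on the earlier $O'_l$. The law of $O'_j$ is then a mixture of laws whose Hellinger affinity with $\mathbb Q_j$ is at least $1-\ell^Cu_n$. Affinity is concave, so the mixture obeys the same bound. Integrating out the columns from last to first, the affinity of the joint law with $\bigotimes_j\mathbb Q_j$ is at least $(1-\ell^Cu_n)^k\to1$.

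Now $\mathcal O_L$ is a function of $(x_i)_{i\notin\mathcal J}$ and $(O_j)_{j\in\mathcal J}$. A draw from $\mathbb Q_j$ can be generated from the $|z'_i|$, $i\in\mathcal I$, without knowing $\mu$. This proves (a).

*Step 4: part (b).* Order the columns so that $j$ is last, and condition on all the others, on the event $\mathcal G_j$. For $i\in\mathcal I$ we have $\tilde\sigma_{ij}=s_i\psi_i$, where $s_i=\operatorname{sign}(z_i)$ and $\psi$ is a function of $(|z|,\|x_j\|^2)$. Set $\psi_i=0$ for $i\notin\mathcal I$. By (4.3), at a cost of $o(1)$ in probability we may take $\psi$ to be a function of $(|z|,Y)$.

Given $(|z|,Y)$, the signs have law proportional to $\exp(\frac12s^TBs+f^Ts)$, with
$$
B=\operatorname{diag}(|z|)\,(I-G^{-1})\operatorname{diag}(|z|),\qquad f_i=\gamma_i|z_i|.
$$
With probability $1-o(1)$ we have $\|z\|_\infty\le\ell$, and then $\|B\|_{op}\le1/8$ for large $n$. In that case Lemma 4 and Markov's inequality bound the conditional probability of $(\psi^Ts)^2>th\|\psi\|^2$ by $(2+4\|f\|^2)/(th)$. Since $\mathbb E\|f\|^2\le40h$, part (b) follows. ∎

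## 5. Proof of Theorem 2

*Part (a).* Let $\nu_1=L+\lceil n/\log n\rceil$, $\nu_2=\nu-\nu_1$ and $\eta=\nu_1/\nu\to0$. Put
$$
T=\eta^{-1/(2\alpha+2)},\qquad k=\lceil k_\alpha/T\rceil,\qquad\theta=\tfrac14M_1(3k)^{-\alpha},\qquad\delta=\theta\sqrt\nu/k.
$$
Then $T\to\infty$ and $T\le\log n$. Also $h_0=k\delta^2\asymp T^{2\alpha+1}$, so $\eta h_0\to0$. Take $b=n^{-\varepsilon}$ with $\varepsilon$ so small that $\delta=o(b)$ and $h_0/(b\sqrt n)=o(k^{-\beta})$. This is possible because $\beta<\alpha+1/2$.

We use two priors, in which $s_{ij}$, $u_i$ and $v_j$ are independent uniform signs and the $a_{ij}$ are independent:
$$
\mathbb P_0:\ \mu_{ij}=s_{ij}a_{ij},\ \ a_{ij}\sim\pi_0;\qquad\qquad\mathbb P_1:\ \mu_{ij}=u_iv_ja_{ij},\ \ a_{ij}\sim\pi_1.
$$
By Lemma 1(a) and (2.2), the following hold with probability tending to one. Under $\mathbb P_0$, $\Sigma(\mu)\in\mathcal C_\beta$. Under $\mathbb P_1$, $\Sigma(\mu)\in\mathcal C_\alpha$ and $\|A\|_{op}\ge\theta/2$. Under both, $\|A\|_F\lesssim\theta$. We show that the two laws of $\mathcal O_L$ are at total variation distance $o(1)$.

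Reveal the columns outside $\mathcal I\cup\mathcal J$, which are independent of the remaining ones. At most $k+L\le\nu_1$ of them are within lag $L$ of $\mathcal I\cup\mathcal J$. Rotate $\mathbb R^\nu$ so that these are supported on the first $\nu_1$ coordinates.

The Gram matrix of the columns in $\mathcal I\cup\mathcal J$ then splits as $S_1+S_2$. The summands are independent Wishart matrices with $\nu_1$ and $\nu_2$ degrees of freedom, and their scale $\Gamma$ is the corresponding submatrix of $\Sigma(\mu)$. As $S_1$ is sufficient for the first $\nu_1$ rows, $\mathcal O_L$ is a randomization of $S_1$ and the absolute values of the entries of $S_1+S_2$.

Let $Z$ be a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. A standard Wishart matrix of dimension $2k$ with $m$ degrees of freedom is within $o(1)$ of $mI+\sqrt mZ$ in total variation when $k^3/m\to0$ [6, 13]. This applies to $m=\nu_1$ and $m=\nu_2$, since $\alpha>1$. So, for $r=1,2$, we may replace $S_r$ by $\nu_r\Gamma+\sqrt{\nu_r}\,\Gamma^{1/2}Z_r\Gamma^{1/2}$.

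Replacing $\Gamma^{1/2}Z_r\Gamma^{1/2}$ by $Z_r$ costs Kullback–Leibler divergence $O(\|\Gamma\otimes\Gamma-I\|_F^2)=O(k\theta^2)=o(1)$. Removing $A^TA$ from the mean costs $O(n\theta^4)=o(1)$. Only the $\mathcal I\times\mathcal J$ entries now depend on $\mu$. We are left with independent pairs $(|z_{ij}|,w_{ij})$, where
$$
z_{ij}\sim N(\mu_{ij},1),\qquad w_{ij}\mid z_{ij}\sim N\{\eta z_{ij},\ \eta(1-\eta)\}.
$$

In this model let $\mathbb P_1'$ be the prior with magnitudes from $\pi_1$ and independent signs. Under $\mathbb P_0$ and $\mathbb P_1'$ each $z_{ij}$ is symmetric, so Lemma 1(b) shows that the two laws of the data are at distance $o(1)$.

It remains to compare $\mathbb P_1$ with $\mathbb P_1'$, by the second-moment argument for spiked matrices (see, e.g., [17]). For one entry under $\mathbb P_1'$, put $f=\mathbb E(s\mid|z|,w)$ and $\lambda=\mathbb Ef^2$. Given the sign $s$, the observation has density $1+sf$ with respect to its marginal law. Moreover,
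$$
\mathbb E(s\mid|z|,w,a)=\tanh(a|z|)\,\tanh\{|z|w/(1-\eta)\}.
$$
By Jensen's inequality, $\lambda\lesssim\mathbb E(a^2z^4w^2)\lesssim\eta\delta^2$, so $\lambda k\to0$. With $(u',v')$ an independent copy of $(u,v)$, the chi-square divergence satisfies
$$
1+\chi^2=\mathbb E\prod_{i,j}(1+\lambda u_iu'_iv_jv'_j)\le\mathbb E\,e^{\lambda\langle u,u'\rangle\langle v,v'\rangle}\le(1-\lambda^2k^2)^{-1/2}\to1.
$$
This completes the comparison.

With probability tending to one, $\sum_{j=2}^k\hat\sigma_{1j}^2\ge k/(2n)$. Then every bandwidth above $k$ has squared error at least $k/(2n)$. Since $k/k_\beta\to\infty$, the assumed bound on $R_\beta$ forces $\mathbb P_0(\hat K>k)\to0$, and hence $\mathbb P_1(\hat K>k)\to0$. When $\hat K\le k$ the block $A$ is estimated by zero. Therefore $R_\alpha\gtrsim\theta^2\asymp T^{2\alpha}n^{-\rho^*(\alpha)}$, which proves (a).

*Part (b).* The argument is in the spirit of real phase retrieval [1]. The Gram matrix $H$ of $n$ consecutive columns in $\mathbb R^{n-1}$ is singular. A symmetric matrix with positive diagonal and the same absolute values is a Schur product $S*H$, where $S$ is a symmetric sign matrix with unit diagonal.

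Suppose $S_{ij}S_{jl}S_{li}=-1$ for some $i,j,l$. Then $\det(S*H)$ is a nonzero polynomial in the columns. To see this, take $x_i,x_j,x_l$ in a plane with nonzero inner products, and take the other $n-3$ columns orthonormal and orthogonal to that plane. The determinant is then $-4H_{ij}H_{jl}H_{li}\ne0$.

The columns have a joint density. Almost surely, then, every singular candidate has the same triangle products as $H$. So $\mathcal O_{n-1}$ determines $\hat\sigma_{ij}\hat\sigma_{jl}\hat\sigma_{li}$ for all triples within a window of length $n$.

Choose a diagonal sign matrix $D$ for which $D\hat\Sigma D$ has a positive first superdiagonal. The triples $(i,j-1,j)$ determine $D\hat\Sigma_nD$ by induction on the lag. Hence all norms $\|\hat\Sigma_K-\hat\Sigma_{K'}\|_{op}$ with $K,K'\le n$ are almost surely functions of $\mathcal O_L$.

The selector of [12], with largest lag $\lfloor n/\log n\rfloor$, uses only these norms. With a sufficiently large penalty constant it attains the minimax rate for every $\alpha>0$ [12, Theorem 1]. Their normalization of $\hat\Sigma$ by $n$ instead of $n-1$ does not affect the rate. ∎

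**Remark 3.** We have not determined the exact exponents for $\alpha\le1/4$ or for $n^{2/3}/\log^2n<L<n-1$. The sparse prior $\pi_0$ does not obey the entrywise bound $|\sigma_{ij}|\lesssim|i-j|^{-\beta-1}$, so the lower bounds in Theorems 1 and 2 make no claim about that smaller class. The example in Proposition 3 does belong to it.

## Appendix A. Lemmas for Sections 2 and 3

**Lemma 1.** *Fix $\varepsilon>0$. Let $b=n^{-\varepsilon}$, $k\le n$, $\delta=o(b)$ and $h_0=k\delta^2\ge1$. For large $n$ there are laws $\pi_0,\pi_1$ on $[0,b]$, with second moments $O(\delta^2)$, having the following properties.*

*(a) Consider a $k\times k$ matrix with i.i.d. entries. With probability tending to one, its row and column sums are all $O(h_0/b)$ under $\pi_0$, and all lie in $[k\delta/2,2k\delta]$ under $\pi_1$. Under either law its squared column norms are all $O(h_0)$, with probability tending to one.*

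*(b) Let $\xi\sim N(0,1)$ be independent of $a$. Uniformly in $0\le c\le2$, the laws of $|ca+\xi|$ for $a\sim\pi_0$ and $a\sim\pi_1$ are at total variation distance $O(n^{-2})$.*

*Proof.* Let $m=\lceil1/\varepsilon\rceil$ and $s=\delta^2/b^2\to0$. Let $l_0,\dots,l_m$ be the Lagrange polynomials for the nodes $0,1/m,\dots,1$. Then $l_0(s)\to1$, and $l_r(s)=O(s)$ for $r\ge1$.

Let the first measure put mass $l_r(s)_+$ at each $r/m$. Let the second put mass $l_r(s)_-$ at each $r/m$ and mass one at $s$. By the interpolation formula, they agree on polynomials of degree at most $m$. In particular they have the same total mass, which is at least one.

Normalize them and map them by $x\mapsto b\sqrt x$ to obtain $\pi_0$ and $\pi_1$. The even moments agree up to order $2m$, and
$$
\pi_0(a\ne0)\le Cs,\qquad\pi_1(a\ne\delta)\le Cs.
$$
This gives the bound on the second moments. Since $ks=h_0/b^2\ge n^{2\varepsilon}$, Chernoff's inequality shows that, with probability tending to one, every row and column has at most $2Ch_0/b^2=o(k)$ exceptional entries. Each is at most $b$, and $h_0/b=o(k\delta)$. This proves (a).

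For (b), the density of $|\gamma+\xi|$ with respect to the law of $|\xi|$ is
$$
e^{-\gamma^2/2}\cosh(\gamma z)=\sum_{r\ge0}\gamma^{2r}\mathrm{He}_{2r}(z)/(2r)!,
$$
where the $\mathrm{He}_r$ are the Hermite polynomials. The terms with $r\le m$ cancel between the two mixtures. The $L^1$ distance is thus at most $\sum_{r>m}(2b)^{2r}/\sqrt{(2r)!}=O(b^{2m})=O(n^{-2})$. ∎

**Lemma 2.** *If $\|\Sigma\|_{op}\le M_0$ and $3k\le\nu$, every strip $B$ of Section 3 satisfies $\operatorname{Var}(\sum_Bq_{ij})\lesssim F_B/n+k^2/n^2$.*

*Proof.* The sample covariance matrix of the at most $3k$ variables involved is complete and sufficient. By the Lehmann–Scheffé theorem, $\sum_Bq_{ij}$ has the smallest variance among unbiased estimators of $F_B$.

Compare it with the U-statistic of the $\nu$ rows with kernel $\phi(y,y')=\sum_By_iy_jy'_iy'_j$. The first projection $\sum_B\sigma_{ij}y_iy_j$ has variance at most $2M_0^2F_B$. Also
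$$
\mathbb E\phi^2=\sum_{(i,j),(l,m)\in B}(\sigma_{ij}\sigma_{lm}+\sigma_{il}\sigma_{jm}+\sigma_{im}\sigma_{jl})^2\le3F_B^2+6k^2M_0^4\lesssim k^2,
$$
since each row of $\Sigma$ has norm at most $M_0$. Hoeffding's variance formula finishes the proof. ∎

## Appendix B. Lemmas for Section 4

**Lemma 3.** *Let $d\le2n^{2/3}/\ell^2$ and $1\le h\le n^{1/4}$. Let $E$ be a symmetric $d\times d$ matrix with zero diagonal, and let $E,\gamma,\zeta$ satisfy (4.2). If $z\sim N(\gamma+\zeta,I+E)$ and $z'\sim N(\gamma,I)$, the chi-square divergence of the law of $|z|$ from that of $|z'|$ is $\lessapprox u_n$.*

*Proof.* Let $\xi\sim N(0,I)$, and let $\Lambda(\xi)$ be the density of $N(\zeta,I+E)$ with respect to $N(0,I)$. Let $\Pi_i$ be conditional expectation given $|\xi_i+\gamma_i|$, acting on functions of $\xi_i$. Then
$$
1+\chi^2=\Big\langle\Lambda,\Big(\bigotimes_i\Pi_i\Big)\Lambda\Big\rangle .
$$

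*Step 1: domination by a diagonal operator.* We have $\Pi_i\xi_i=z'_i\tanh(\gamma_iz'_i)-\gamma_i$, where $z'_i=\xi_i+\gamma_i$. Hence $\lambda_i:=2\,\mathbb E(\Pi_i\xi_i)^2$ satisfies $\lambda_i\le\min(2,C\gamma_i^2)$.

Split a function of $\xi_i$ into its constant, linear and higher Hermite components. Since $\Pi_i$ is an orthogonal projection that fixes constants,
$$
\|\Pi_i(f_0+f_1+f_{\ge2})\|_2^2\le f_0^2+\lambda_i\|f_1\|_2^2+2\|f_{\ge2}\|_2^2.
$$
So $\Pi_i\preceq\operatorname{diag}(1,\lambda_i,2,2,\dots)$ in the orthonormal Hermite basis. These inequalities between positive operators tensorize.

Let $\varrho_1,\dots,\varrho_d$ be independent, with values in $\{-1,2\}$ and $\mathbb P(\varrho_i=2)=(1+\lambda_i)/3$. Then $\mathbb E\varrho_i=\lambda_i$, and $\mathbb E\varrho_i^m\ge2$ for all $m\ge2$. If $c_{\mathbf m}$ are the Hermite coefficients of $\Lambda$, it follows that
$$
1+\chi^2\le\sum_{\mathbf m}c_{\mathbf m}^2\,\mathbb E\varrho^{\mathbf m}.
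$$

*Step 2: a closed form.* With $D=\operatorname{diag}(\varrho)$,
$$
\sum_{\mathbf m}c_{\mathbf m}^2\varrho^{\mathbf m}=\det\{I-(ED)^2\}^{-1/2}\exp\{\zeta^TD(I-ED)^{-1}\zeta\}. \tag{B.1}
$$
Indeed, if $E\succeq0$, then $\sqrt{\mathbf m!}\,c_{\mathbf m}=\mathbb EU^{\mathbf m}$ for $U\sim N(\zeta,E)$. The left side is then $\mathbb E\exp(U^TDU')$, with $U'$ an independent copy. Passing to the independent vectors $(U\pm U')/\sqrt2$ gives (B.1) for small $\varrho$.

On both sides, the Taylor coefficients in $\varrho$ are polynomials in $(E,\zeta)$, so they agree for all symmetric $E$. The right side is holomorphic for $\max_i|\varrho_i|<1/\|E\|_{op}$. The series therefore converges absolutely on $[-2,2]^d$. We obtain $1+\chi^2\le\mathbb Ee^F$, where
$$
F=\sum_{r\ge1}\frac{P_r}{2r}+\sum_{r\ge0}Q_r,\qquad P_r=\operatorname{tr}(ED)^{2r},\qquad Q_r=\zeta^TD(ED)^r\zeta.
$$

*Step 3: moments of $F$.* We have $|P_r|+|Q_r|\le(d+2)(2n^{-1/20})^r$, so the terms with $r>40$ contribute $O(1/n)$ in total. Consider $r\le40$.

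Put $S=\sum_i\varrho_i$ and $T=\sum_i|\zeta_i|\varrho_i$. Since $\sum_i\lambda_i\lesssim h$, and $\lambda_i=0$ when $\gamma_i=0$, Hoeffding's inequality gives, for each fixed $q$,
$$
\|S\|_q\lesssim h+\sqrt d\lesssim n^{1/3},\qquad\|T\|_q\lesssim\epsilon h^{3/2}+\|\zeta\|\lesssim1.
$$
Here $\|\cdot\|_q$ is the $L^q$ norm. All mixed moments of $\varrho$ are nonnegative. Thus the $L^4$ norm of a polynomial in $\varrho$ cannot decrease when its coefficients are replaced by upper bounds on their absolute values. For $r\ge1$ this gives
$$
\|P_r\|_4\le\|(\epsilon S)^{2r}\|_4\lessapprox n^{-r/3},\qquad\|Q_r\|_4\le\epsilon\|T^2(\epsilon S)^{r-1}\|_4\lessapprox n^{-1/2-(r-1)/6}.
$$
Both bounds are $\lessapprox n^{-2/3}$ when $r\ge2$.

For the three remaining terms, the zero diagonal of $E$ and (4.2) give
$$
\mathbb EP_1\le\epsilon^2\Big(\sum_i\lambda_i\Big)^2,\qquad|\mathbb EQ_1|\le\epsilon\Big(\sum_i\lambda_i|\zeta_i|\Big)^2,\qquad\mathbb EQ_0=\sum_i\lambda_i\zeta_i^2,
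$$
and each is $O(\epsilon^2h^2)$. Also $\|Q_0-\mathbb EQ_0\|_4\lesssim(\sum_i\zeta_i^4)^{1/2}\le\epsilon h$. Altogether,
$$
|\mathbb EF|\lessapprox u_n,\qquad\|F\|_4^2\lessapprox u_n.
$$

*Step 4: exponential integrability.* On $[-2,2]^d$ we have $|\sum_rQ_r|\le4$. If $E_i$ is the $i$th column of $E$, then
$$
\Big|\frac{\partial}{\partial\varrho_i}\sum_{r\ge1}\frac{P_r}{2r}\Big|=\Big|\sum_{r\ge1}E_i^TD(ED)^{2r-2}E_i\Big|\le4d\epsilon^2.
$$
Since $d^3\epsilon^4\to0$ and $\mathbb EF=o(1)$, the bounded differences inequality gives $\mathbb Ee^{2|F|}=O(1)$. Finally, $e^x\le1+x+x^2e^{|x|}$ yields
$$
\chi^2\le|\mathbb EF|+\|F\|_4^2\,\big(\mathbb Ee^{2|F|}\big)^{1/2}\lessapprox u_n.\qquad∎
$$

The last lemma is a simple case of the Gaussian decomposition used by Bauerschmidt and Bodineau [2].

**Lemma 4.** *Let $s\in\{\pm1\}^d$ have law proportional to $\exp(\frac12s^TBs+f^Ts)$, where $B$ is symmetric and $\|B\|_{op}\le1/8$. Then $\mathbb E(\psi^Ts)^2\le(2+4\|f\|^2)\|\psi\|^2$ for all $\psi\in\mathbb R^d$.*

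*Proof.* Adding $3I/8$ to $B$ does not change the law, so assume $I/4\preceq B\preceq I/2$. Let $y\mid s\sim N(Bs,B)$. Given $y$, the $s_i$ are independent with means $\tanh(y_i+f_i)$.

The density of $y$ is proportional to $\exp(-\frac12y^TB^{-1}y)\prod_i\cosh(y_i+f_i)$. Its negative logarithm has Hessian at least $I$. By the Brascamp–Lieb inequality, $\sum_i\psi_i\tanh(y_i+f_i)$ has variance at most $\|\psi\|^2$. Hence $\operatorname{Cov}(s)\preceq2I$ for every $f$.

The mean of $s$ vanishes at $f=0$, and its Jacobian in $f$ is $\operatorname{Cov}(s)$. So $\|\mathbb Es\|\le2\|f\|$, and the lemma follows. ∎
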